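# Hodges–Lehmann deficiencies of exponentiality tests based on empirical Laplace transforms, with a comparison to classical tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-order term of the type II error $\beta_n$ of exponentiality tests when the level and the alternative are fixed. The alternatives have smooth positive densities that behave like $x^\theta$ at the origin and satisfy mild growth bounds. For the Laplace transform tests of Henze, Baringhaus–Henze and Henze–Meintanis with weight $e^{-at}$ we prove that
$$\log\beta_n=-nK+\big(\pi^2\gamma(\theta)\,a+o(1)\big)\,n/\log^2 n .$$
Here $K$ is the optimal exponent and $\gamma(\theta)>0$ for $\theta\ne0$. For $\theta\neq0$ the second term is only $n^{2/3+o(1)}$ for the Cramér–von Mises test and $n^{1/2+o(1)}$ for the Kolmogorov–Smirnov and Anderson–Darling tests. These tests are then eventually more powerful than the Laplace tests, for every fixed $a$. Two tests based on Desu's characterization miss even the exponent $K$ against Weibull and gamma alternatives. We propose a Laplace transform test that attains the optimal order $\sqrt n$ under an integrability condition, which covers gamma alternatives and Weibull alternatives with shape at most 2.

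**keywords:** goodness-of-fit; exponential distribution; Laplace transform; Hodges–Lehmann efficiency; deficiency; tuning parameter

## 1 Introduction

An analysis of lifetime data usually starts with a test of exponentiality, and there are many to choose from. The classical ones use the empirical distribution function. A newer group uses the empirical Laplace transform with a weight $e^{-at}$, where $a>0$ is a tuning parameter (see [2], [7], [8]).

Cuparić, Milošević and Obradović [5] added two tests based on Desu's characterization and compared many tests by local approximate Bahadur efficiency. Their conclusion favours the transform-based tests. They select $a$ by the bootstrap rule of [1] (see also [19]) and note that questions about this choice remain open.

Bahadur efficiency lets the level tend to zero. A user, however, fixes the level and asks which test is more powerful. For a fixed alternative this leads to Hodges–Lehmann efficiency [9], which is set aside in [5] because it separates tests poorly. Indeed, many omnibus tests share the optimal exponent of the type II error. See [12] and [13] for the classical tests and [21] for kernel tests, where the kernel and its parameter are shown to affect only a subexponential factor.

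The answer therefore lies in the next term, in the spirit of the deficiency of [10]. Let $\mathcal E$ be the standard exponential law and $D(\cdot|\cdot)$ the Kullback–Leibler divergence. For an alternative $F$ with density $f$, let $F_s$ have density $f_s(x)=sf(sx)$, and put
$$k(s)=D(\mathcal E|F_s),\qquad K=\min_{s>0}k(s).$$
For a test with type II error $\beta_n$ at $F$, we call
$$\Delta_n=\log\beta_n+nK$$
its *excess*. By the Neyman–Pearson lemma and the central limit theorem (see [18]), every test of level $\alpha$ satisfies
$$\Delta_n\ge (z_{1-\alpha}\,\sigma+o(1))\sqrt n .\tag{1}$$
Here $z_{1-\alpha}$ is the standard normal quantile, and $\sigma^2$ is the variance of $\log f_s(X)+X$ under $\mathcal E$ at a minimizing $s$.

On a finite sample space, Watanabe [20] and Harsha, Ravi and Koch [6] studied the excess of goodness-of-fit tests. It has order $\sqrt n$, and in [6] its coefficient involves a dual norm of the log-likelihood ratio. For the usual exponentiality tests against Weibull and gamma alternatives the analogous norm is infinite, and we know of no earlier result giving the order of the excess.

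We first find the exact asymptotics of the excess of the Laplace transform tests, for smooth alternatives whose density vanishes or blows up like a power at zero. It has order $n/\log^2n$, is proportional to $a$, and does not depend on the level. We then rank these tests against the classical ones, and show that a different weight restores the order in (1) for the standard families of alternatives.

Section 2 contains the main theorem, Section 3 treats other tests, and Section 4 introduces the new one. They are compared in Section 5. The proofs are in three appendices.

## 2 Tests based on the Laplace transform

Let $X_1,\dots,X_n$ be a sample of positive variables, and let $P_n$ be the empirical law of $Y_i=X_i/\bar X$. For a signed measure $\rho$ on $(0,\infty)$ write
$$R(x)=\rho((0,x]),\qquad \hat\rho(t)=\int e^{-tx}\rho(dx).$$
We consider tests that reject exponentiality when
$$N(P_n-\mathcal E)>\varepsilon_n=c_n/\sqrt n,\tag{2}$$
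where $N$ is a norm. Throughout, $c_n$ is bounded away from $0$ and $\infty$. This holds at any fixed level for all the tests below.

By *Laplace tests* we mean the four tests given by
$$N_{HE}^2=\int_0^\infty\hat\rho(t)^2e^{-at}dt,\qquad N_{W}^2=\int_0^\infty\hat\rho(t)^2(1+t)^2e^{-at}dt,$$
$$N_{BH}^2=\int_0^\infty\big((1+t)\hat\rho'(t)+\hat\rho(t)\big)^2e^{-at}dt,\qquad N_\infty^2=\sup_{t>0}\hat\rho(t)^2e^{-at}.$$
The first three were proposed in [7], [8] and [2]. The fourth is the $L^\infty$ version of the first.

### 2.1 Alternatives

Let $\mathcal G$ be the class of non-exponential laws with density
$$f(x)=x^\theta e^{\psi(x)},\qquad \theta>-1,$$
where $f$ is bounded on $[1,\infty)$, $\psi\in C^3(0,\infty)$, and for some $0<\eta<1/2$ and $d\ge1$,
$$|x^j\psi^{(j)}(x)|\le C(x^\eta+x^d),\qquad j=1,2,3.\tag{3}$$
The Weibull and gamma laws with shape $1+\theta\neq1$ belong to $\mathcal G$. For $F\in\mathcal G$ the function $k$ is continuous and tends to infinity at $0$ and $\infty$. Hence $K$ is attained and positive.

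### 2.2 Asymptotics of the type II error

Let $J_0$ be the Bessel function and $\Phi(v)=e^v-1-v$. Put
$$r(x)=\int_1^\infty J_0(2\sqrt{xy})\frac{dy}{y},\qquad 
\mathcal K=\Big\{x\mapsto\int_0^1J_0(2\sqrt{xy})g(y)\,dy:\ g\in L^2(0,1)\Big\},$$
$$\gamma(\theta)=\inf_{p\in\mathcal K}\int_0^\infty\Phi\big(p(x)-\theta r(x)\big)dx .\tag{4}$$

**Lemma 2.1.** *For $\theta>-1$ the infimum in (4) is finite and attained. The function $\gamma$ is continuous and positive for $\theta\ne0$, and $\gamma(\theta)\sim\theta^2/2$ as $\theta\to0$.*

**Theorem 2.2.** *For every $F\in\mathcal G$, every $a>0$ and each of the four Laplace tests,*
$$\log\beta_n=-nK+\big(\pi^2\gamma(\theta)\,a+o(1)\big)\frac{n}{\log^2n}.$$

*Proof.* See Appendix B. ∎

Informally, these tests resolve the law of the scaled sample near zero only down to the scale $\pi^2a/\log^2n$. Below that scale a sample can keep the shape $x^\theta$ and still be accepted. The constant $\gamma(\theta)$ measures the likelihood gained in this way.

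**Corollary 2.3.** *Let $F\in\mathcal G$ with $\theta\ne0$, and fix one of the four types of Laplace tests.*

1. *As $\beta\to0$, the sample size needed for type II error at most $\beta$ is*
$$n_0+\big(\pi^2\gamma(\theta)a/K+o(1)\big)\,n_0/\log^2n_0,\qquad n_0=K^{-1}\log(1/\beta).$$
2. *On a finite grid of values of $a$, the smallest gives the highest power for all large $n$.*
3. *Let $a_0,c>0$. Any procedure that selects $a\ge a_0$ and $c_n\ge c$ from the data has $\Delta_n\ge(\pi^2\gamma(\theta)a_0+o(1))\,n/\log^2n$.*

*Proof.* The first two claims follow directly from Theorem 2.2. For the third, $N$ decreases in $a$, so the procedure accepts whenever the test with $a_0$ and $c$ does. ∎

## 3 Other exponentiality tests

The Lilliefors versions of the Kolmogorov–Smirnov, Cramér–von Mises and Anderson–Darling tests have the form (2) with
$$N_{KS}=\sup|R|,\qquad N^2_{\omega}=\int_0^\infty R^2e^{-x}dx,\qquad N_{AD}^2=\int_0^\infty\frac{R^2}{1-e^{-x}}dx .$$

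**Theorem 3.1.** *Let $F\in\mathcal G$ with $\theta\ne0$. There are $c,C>0$ such that for all large $n$,*
$$\begin{aligned}
c\sqrt n\log n&\le\Delta_n^{KS}\le C\sqrt n\log^dn,\\
c\sqrt{n\log n}&\le\Delta_n^{AD}\le C\sqrt n\log^dn,\\
c\,n^{2/3}&\le\Delta_n^{\omega}\le Cn^{2/3}\log^dn .
\end{aligned}$$

The tests of [5] use the difference
$$V_n(t)=\frac1n\sum_ie^{-tY_i}-\frac1{n^2}\sum_{i,j}e^{-2t\min(Y_i,Y_j)}.$$
They reject when $(M^{\mathcal D}_{n,a})^{1/2}=(\int_0^\infty V_n^2e^{-at}dt)^{1/2}$, respectively $L^{\mathcal D}_{n,a}=\sup_t|V_n(t)|e^{-at}$, exceeds $\varepsilon_n$.

**Theorem 3.2.** *Against every Weibull or gamma alternative with shape different from 1, both tests satisfy $\liminf\Delta_n/n>0$ for every $a>0$.*

The reason is that $X\overset d=2\min(X_1,X_2)$ has non-exponential solutions. This phenomenon is classical (see [11]). It is excluded by assuming differentiability at zero, as in [14].

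## 4 A new test statistic

We replace the exponential weight by a power weight and propose
$$S_n=\sup_{t>0}\frac{(1+t)^{9/4}}{t^2}\,\Big|\frac1n\sum_{i=1}^ne^{-tY_i}-\frac1{1+t}\Big| .$$
The test is scale-free and has the form (2). Suppose that for a signed measure $m$ on $[0,\infty)$,
$$(\log f)''(x)=\int e^{-tx}m(dt),\qquad \int(1+t)^{-9/4}|m|(dt)<\infty .\tag{5}$$
Put $A(s)=\int s^2(1+st)^{-9/4}|m|(dt)$, and let $A_F$ be the maximum of $A$ over the minimizers of $k$.

**Theorem 4.1.** *If $F\in\mathcal G$ satisfies (5), the test based on $S_n$ has*
$$\log\beta_n=-nK+(A_F+o(1))\,c_n\sqrt n .$$

By (1), this order is optimal at every level $\alpha<1/2$. The constant $A_F$ is the counterpart of the dual norm in [6]. Condition (5) holds for the following members of the four families in the efficiency comparison of [5]:

- gamma laws, where $m(dt)=-\theta t\,dt$ and $A_F=16|\theta|/5$;
- Weibull laws with $-1<\theta\le1$, where $m$ has an additional term proportional to $t^{-\theta}dt$, or to $\delta_0$ if $\theta=1$;
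- linear failure rate densities $(1+\vartheta x)e^{-x-\vartheta x^2/2}$, where $m=-\vartheta\delta_0-te^{-t/\vartheta}dt$;
- mixtures with a negative weight, $f\propto e^{-x}(1-qe^{-\zeta x})$ with $0<q\le1$ and $\zeta>0$, where $m=-\zeta^2\sum_{j\ge1} jq^j\delta_{j\zeta}$.

## 5 Comparison of efficiencies

The theorems above give a ranking that holds even if the tests are run at different fixed levels.

**Corollary 5.1.** *Let $F\in\mathcal G$ with $\theta\neq0$. Let $\beta_n^{(a)}$ and $\beta_n^{(a')}$ belong to any two Laplace tests with $a<a'$. For all large $n$,*
$$\max(\beta_n^{KS},\beta_n^{AD})<\beta_n^{\omega}<\beta_n^{(a)}<\beta_n^{(a')} .$$
*Under (5), the error of $S_n$ is eventually smaller than all of these. For Weibull and gamma alternatives, the errors of $M^{\mathcal D}_{n,a}$ and $L^{\mathcal D}_{n,a}$ are eventually larger than all of these.*

The table sets the excess beside the local approximate Bahadur efficiencies computed in [5].

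| Test | Bahadur, Weibull | Bahadur, gamma | Order of the excess |
|---|---|---|---|
| $S_n$, under (5) | – | – | $n^{1/2}$ |
| Kolmogorov–Smirnov | 0.538 | 0.503 | $n^{1/2+o(1)}$ |
| Anderson–Darling | 0.909 | 0.863 | $n^{1/2+o(1)}$ |
| Cramér–von Mises | 0.808 | 0.701 | $n^{2/3+o(1)}$ |
| $HE$, $a=1$ | 0.928 | 0.799 | $n/\log^2n$ |
| $BH$, $a=1$ | 0.926 | 0.810 | $n/\log^2n$ |
| $W$, $a=1$ | 0.935 | 0.864 | $n/\log^2n$ |
| $M^{\mathcal D}_{n,5}$ | 0.867 | 0.820 | $n$ |
| $L^{\mathcal D}_{n,2}$ | 0.875 | 0.800 | $n$ |

Bahadur efficiency puts these Laplace tests above Cramér–von Mises, and the latter above Kolmogorov–Smirnov. At a fixed level this order is eventually reversed. The Anderson–Darling test does well by both criteria.

## 6 Conclusion

Tests with equal Hodges–Lehmann efficiency can be separated by their excess. For alternatives in $\mathcal G$ with $\theta\ne0$, the weight $e^{-at}$ costs an additional number of observations of order $an/\log^2n$. No data-driven choice of $a$ that stays away from zero removes this cost. Under (5), a power weight does.

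The results concern the regime where the type II error tends to zero, and we make no claim about small samples. For $\theta=0$, Theorem 2.2 gives only $\Delta_n=o(n/\log^2n)$.

## Appendix A – General bounds

Below, $n$ is large, and $c,C$ are positive constants that do not depend on $n$. Since the tests are scale-free, we assume $k(1)=K$. We use the same letter for a law and its distribution function, and put
$$\Psi(u)=(1+u)\log(1+u)-u\le u^2 .$$

Let $\mathcal Q_n$ be the set of laws $Q$ with mean 1, $D(Q|\mathcal E)<\infty$ and $N(Q-\mathcal E)\le\varepsilon_n$. For such $Q$ write $\rho=Q-\mathcal E$ and $D=D(Q|\mathcal E)$. The Gibbs inequality $\int g\,dQ-D\le\log\int e^gd\mathcal E$ gives, for $\tau>0$,
$$\int g\,d\rho-\tau D\le\tau\int\Phi(g/\tau)\,d\mathcal E.\tag{6}$$

The first lemma adapts Csiszár's entropy argument [4] to an estimated scale.

**Lemma A.1.** *For each test of the form (2) considered above, there is a compact $J\subset(0,\infty)$ such that*
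$$\Delta_n\le n\sup\Big\{\int\log f_s\,d\rho-\Big(1-\frac1n\Big)D-(k(s)-K)\Big\}_++O(\log n).$$
*The supremum is over $s\in J$ and $Q\in\mathcal Q_n$ with bounded support.*

*Proof.* Laws with mean 1 are tight. If $N(Q_n-\mathcal E)\to0$ for such laws, Fatou's lemma shows that every limit point has the distribution function or the Laplace transform of $\mathcal E$. Since $\mathcal E([1/4,2])>1/2$, acceptance forces half of the $Y_i$ into $[1/4,2]$.

If also $\bar X\notin J=[1/M,M]$, then half of the $X_i$ lie outside $[2/M,M/4]$. This has probability at most $2^n(1-F([2/M,M/4]))^{n/2}$, which is below $e^{-n(K+1)}$ for large $M$.

The joint density of $(Y_1,\dots,Y_{n-1},\bar X)$ is $ns^{-1}\prod_{i\le n}f_s(y_i)$, where $\sum y_i=n$. Hence
$$\beta_n\le e^{-n(K+1)}+Cn\sup_{s\in J}Z_s,$$
where $Z_s$ is the integral of $\prod f_s(y_i)$ over the acceptance set in the simplex.

Let $\mu$ have density $Z_s^{-1}\prod f_s(y_i)$ on that set. It is exchangeable, so its one-dimensional marginal is $Q=\int P_n\,d\mu$. This law has mean 1 and bounded support, and $N(Q-\mathcal E)\le\varepsilon_n$ by convexity. The differential entropy $h(\mu)$ is finite because $\theta>-1$, and subadditivity gives
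$$h(\mu)\le(n-1)h(Q)=(n-1)(1-D).$$
In particular $D<\infty$. Since $\int\log f_s\,d\mathcal E=-1-k(s)$,
$$\log Z_s=h(\mu)+n\int\log f_s\,dQ\le-nk(s)+n\int\log f_s\,d\rho-(n-1)D.\qquad∎$$

**Lemma A.2.** *Let $u_n$ be orthogonal to $1$ and $x$ in $L^2(\mathcal E)$ and tend to zero in that space. Suppose that $c\le1+u_n\le C$ and $\limsup N(u_n\mathcal E)/\varepsilon_n<1$. Then*
$$\Delta_n\ge n\int\big(u_n\log f-\Psi(u_n)\big)d\mathcal E-o(\sqrt n).$$

*Proof.* Put $\|\rho\|=\sup_x|R(x)|e^{x/8}\min(x,1)^{-1/4}$. If $\rho$ has zero mass and zero first moment, then $\int R=0$ and $\hat\rho(t)=t\int e^{-tx}R\,dx$. Therefore
$$|\hat\rho(t)|\le C\min(t^2,t^{-1/4})\|\rho\|,\qquad|\hat\rho'(t)|\le C\|\rho\|.$$
Thus $N(\rho)\le C\|\rho\|$ for all our norms.

Draw the sample from $Q_n=(1+u_n)\mathcal E$, and let $G_n$ be its unscaled empirical distribution function. Consider the event
$$|G_n-Q_n|\le\delta n^{-1/2}\big(Q_n(1-Q_n)\big)^{1/4}\quad\text{on }(0,\infty).\tag{7}$$
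Its probability does not depend on $Q_n$. By the Chibisov–O'Reilly theorem [17], the uniform empirical process divided by $(v(1-v))^{1/4}$ converges weakly, in the supremum norm, to a continuous centred Gaussian process on $[0,1]$. Such a process gives positive mass to every ball about zero. So the probability of (7) is bounded away from zero for each $\delta>0$.

On (7), integration by parts shows that $|\bar X-1|$ and $|\int\log f\,d(G_n-Q_n)|$ are at most $C\delta/\sqrt n$. The identity
$$P_n(x)-Q_n(x)=(G_n-Q_n)(\bar Xx)+Q_n(\bar Xx)-Q_n(x)$$
then gives $\|P_n-Q_n\|\le C\delta/\sqrt n$. For small $\delta$ the test therefore accepts on (7).

The sum $\sum\log(1+u_n(X_i))$ has variance $o(n)$. Hence, on a part of (7) whose probability is bounded away from zero, the log-likelihood ratio of $Q_n$ to $F$ is at most $nD(Q_n|F)+C\delta\sqrt n$. Changing the measure gives
$$\log\beta_n\ge-nD(Q_n|F)-C\delta\sqrt n-O(1).$$
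Finally, $D(Q_n|F)=K-\int(u_n\log f-\Psi(u_n))d\mathcal E$, and $\delta$ is arbitrarily small. ∎

Taking $u_n=0$ and large $\delta$ in (7) shows that $\sqrt nS_n$ is tight under the null hypothesis. Also $\sqrt nS_n\ge|n^{-1/2}\sum(e^{-Y_i}-\frac12)|$, and this normalized sum has a non-degenerate normal limit. So the critical values of $S_n$ satisfy the assumption on $c_n$.

## Appendix B – Proofs for the Laplace tests

We use standard facts on exponential sums and Hardy spaces (see [3], [15]). The exponents are chosen by discretizing an equilibrium measure, as in weighted approximation theory (see [16]).

### Exponential sums

Write $e_\sigma(x)=e^{-\sigma x}$ and $L^2=L^2((0,\infty),dx)$. For positive $z_j$ with a finite sum, let
$$\Theta(z)=\prod_j\frac{z-z_j}{z+z_j}.$$
Let $\mathcal K_\Theta$ be the closed span of the $e_{z_j}$, where a repeated zero also contributes $xe_{z_j},x^2e_{z_j},\dots$ according to its multiplicity. The Laplace transform maps $L^2$ onto the Hardy space $H^2$ of the right half-plane, and $\mathcal K_\Theta^\perp$ onto $\Theta H^2$. Moreover,
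$$\operatorname{dist}(e_\sigma,\mathcal K_\Theta)=\frac{|\Theta(\sigma)|}{\sqrt{2\sigma}},\qquad 
\|p\|_\infty\le\Big(2\sum z_j\Big)^{1/2}\|p\|_2\quad(p\in\mathcal K_\Theta).\tag{8}$$
To see the inequality, use the orthonormal basis with transforms $\frac{\sqrt{2z_j}}{z+z_j}\prod_{i<j}\frac{z-z_i}{z+z_i}$. Its values at $x=0$ are $\sqrt{2z_j}$, which gives the bound at zero. Left shifts preserve the span and do not increase the norm, which gives it everywhere.

The Hankel transform $\mathsf Hg(x)=\int_0^\infty J_0(2\sqrt{xy})g(y)dy$ is a unitary involution of $L^2$, and $\mathsf He_\sigma=\sigma^{-1}e_{1/\sigma}$. Hence $\widehat{\mathsf Hg}(z)=\hat g(1/z)/z$, and $\mathcal K^\perp=\mathsf HL^2(1,\infty)$ corresponds to $e^{-1/z}H^2$.

Let $\Pi$ be the projection on $\mathcal K$ and $\Pi^\perp=I-\Pi$. From $\int_0^\infty\sigma^{-2}e^{-y/\sigma}d\sigma=1/y$ we get
$$r=\int_0^\infty\Pi^\perp e_\sigma\frac{d\sigma}\sigma,\qquad\|r\|_2=1.\tag{9}$$
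Since $r(x)=\int_x^\infty J_0(2\sqrt y)dy/y$, the function $r+\log x$ is bounded on $(0,1]$ and $r$ is bounded on $[1,\infty)$. Since $|J_0|\le1$, we have $\|p\|_\infty\le\|p\|_2$ on $\mathcal K$.

For $p\in\mathcal K$, $\theta>-1$ and $v=p-\theta r$, it follows that $e^v$ is integrable on $(0,1)$. On $(1,\infty)$, the function $e^v-1$ is bounded and square integrable. We use this together with the identity
$$\Phi(v+g)-\Phi(v)=e^v\Phi(g)+(e^v-1)g.\tag{10}$$

*Proof of Lemma 2.1.* The choice $p=0$ shows that $\gamma$ is finite. It is convex, hence continuous.

Let $\phi(v)=\min(v^2,|v|)$. Then $\Phi\ge c\phi$ and $\phi(v+w)\le4\phi(v)+4\phi(w)$. On $\mathcal K$ we also have $\int\phi(p)\ge\|p\|_2^2/\max(1,\|p\|_2)$. So minimizing sequences are bounded in $L^2$. Weak convergence in $\mathcal K$ implies pointwise convergence, and Fatou's lemma gives a minimizer $p_*$. As $r\notin\mathcal K$, we have $\gamma(\theta)>0$ for $\theta\ne0$.

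The choice $p=0$ also gives $\gamma(\theta)\le(\frac12+o(1))\theta^2$. For bounded $u\in\mathcal K^\perp$, Young's inequality $\Phi(v)\ge-\theta uv-\Psi(-\theta u)$ gives
$$\gamma(\theta)\ge\theta^2\big(\langle r,u\rangle-\tfrac12\|u\|_2^2+o(1)\big).$$
Take $u=\Pi^\perp(r1_{(y,\infty)})$ and let $y\to0$. ∎

Put $u_*=e^{p_*-\theta r}-1$. Minimality and (10) give the first identity below. The second then follows from $\Phi(v)=v(e^v-1)-\Psi(e^v-1)$:
$$\int u_*p\,dx=0\quad(p\in\mathcal K),\qquad\gamma(\theta)=-\theta\int ru_*\,dx-\int\Psi(u_*)\,dx.\tag{11}$$

### Choice of the exponents

Put
$$\ell=\log\frac1{\varepsilon_n},\qquad b=\frac a2,\qquad t_0=\frac{2\ell}{\pi b},\qquad\kappa_0=\frac{2\ell^2}{\pi^2b}\sim\frac{\log^2n}{\pi^2a}.$$
Theorem 2.2 states that $\kappa_0\Delta_n/n\to\gamma(\theta)$. Define a measure on $(0,t_0)$ and its potential by
$$\nu(ds)=\frac{b\sqrt{t_0^2-s^2}}{\pi s}ds,\qquad U(z)=\int G(z,s)\nu(ds),\qquad G(z,s)=\log\Big|\frac{z+s}{z-s}\Big| .$$
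Then $2\int s\,d\nu=\kappa_0$. Since $\int_0^\infty G(1,s)ds/s=\pi^2/2$, we have $U(0+)=\ell$. For $t>0$,
$$U'(t)=-\frac b{\pi t}\,\mathrm{p.v.}\!\int_{-t_0}^{t_0}\frac{\sqrt{t_0^2-s^2}}{t-s}ds=-b+\frac bt\sqrt{(t^2-t_0^2)_+}.$$
Thus $U$ is positive and decreasing on $(0,\infty)$, and
$$U(t)\ge\ell-bt,\quad\text{with equality for }t\le t_0.\tag{12}$$
Also $U(t)/\ell$ is a fixed function of $t/\ell$. Hence $U(t)\ge c\ell$ on each range $t\le C\ell$.

Fix $\lambda>0$. Define $t_1>t_2>\dots$ by $\lambda\nu((t_j,t_0))=j$, and put $B(z)=\prod_{j\ge1}\frac{z-t_j}{z+t_j}$.

**Lemma B.1.** *We have $t_{j+1}\le e^{-c/\ell}t_j$ and $2\sum_{j\ge1} t_j=\lambda\kappa_0+O(\ell)$. For $t>0$ and $j\ge1$,*
$$|B(t)|\le\ell^5e^{-\lambda U(t)},\qquad\prod_{i\ne j}\Big|\frac{t_j-t_i}{t_j+t_i}\Big|\ge\ell^{-4}e^{-\lambda(\ell-bt_j)} .$$

*Proof.* The density of $\nu$ is at most $C\ell/s$, which gives the first claim. The number of $t_j$, $j\ge1$, exceeding $s$ differs from $\lambda\nu((s,\infty))$ by at most 1. Integrating in $s$ gives the second claim.

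Let $G^*=\min(G,2\log\ell)$. As a function of $s$, $G^*(t,s)$ vanishes at $0$ and $\infty$ and has total variation $4\log\ell$. Integration by parts gives
$$\Big|\sum_jG^*(t,t_j)-\lambda\int G^*(t,s)\nu(ds)\Big|\le4\log\ell .$$
Further,
$$\int(G-G^*)d\nu\le C\ell\int_{\mathbb R}\big(\log\coth|v/2|-2\log\ell\big)_+dv=O(1/\ell).$$
This yields the bound on $|B|$. By the first claim, $G(t_j,t_i)=G^*(t_j,t_i)$ for $i\ne j$. Together with (12) this yields the last bound. ∎

For $\lambda<1$ put $\kappa=2\sum t_j$ and $\Theta_n(z)=B(\kappa z)$. For $\lambda>1$ we add a double zero:
$$\kappa=4+2\sum t_j,\qquad\Theta_n(z)=B(\kappa z)\Big(\frac{\kappa z-1}{\kappa z+1}\Big)^2 .$$
In both cases $\kappa\sim\lambda\kappa_0$. The zeros of $\Theta_n$ sum to $1/2$, and the largest tends to zero. Hence $\Theta_n(z)\to e^{-1/z}$ on the imaginary axis for $z\ne0$.

Let $\Pi_n$ be the projection on $\mathcal K_n=\mathcal K_{\Theta_n}$. On the transform side $\Pi_n^\perp=\Theta_nP_+\overline{\Theta}_n$, where $P_+$ is the projection on $H^2$. Therefore, using also (8),
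$$\Pi_n\to\Pi\ \text{ strongly},\qquad\|p\|_\infty\le\|p\|_2\quad(p\in\mathcal K_n).\tag{13}$$
Use Lemma B.1 for $\kappa\sigma\le t_0$, and otherwise the inequality $G(t,s)\ge2s/t$ for $t>s$. This gives
$$|\Theta_n(\sigma)|\le\max(e^{-c\ell},e^{-1/\sigma}),\qquad\sigma>0.\tag{14}$$

### Estimates on $\mathcal Q_n$

By the Gagliardo–Nirenberg inequality, for each $\delta\in(0,1)$ there are $j$ and $C$ with
$$\|g\|_{C^1[0,1]}\le C\|g\|_{L^2[0,1]}^{1-\delta}\|g\|_{C^j[0,1]}^\delta .\tag{15}$$
For each Laplace test and each such $\delta$, uniformly in $Q\in\mathcal Q_n$,
$$|\hat\rho(t)|\le2\min(t,1),\qquad|\hat\rho(t)|\le C\min(t,1)^{-1/2}e^{-(1-\delta)(\ell-bt)} .\tag{16}$$
The first bound holds because $Q$ and $\mathcal E$ have mean 1. The second is immediate for $N_\infty$. For $N_{BH}$ it follows by integrating $((1+t)\hat\rho)'$ from $0$ and using the Cauchy–Schwarz inequality. For $N_{HE}\le N_W$, apply (15) to $v\mapsto\hat\rho(t+v\min(t,1))$, noting that $|\hat\rho^{(j)}(t)|\le C_jt^{-j}$.

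**Lemma B.2.** *If $\lambda<1$, then $|\int p(\kappa x)\rho(dx)|\le e^{-c\ell}\|p\|_2$ for all $p\in\mathcal K_n$ and $Q\in\mathcal Q_n$.*

*Proof.* By (13) we may assume that $p(\kappa x)=\sum a_je^{-t_jx}$ is a finite sum. Apply the distance formula in (8) to $e_{t_j}$ and the span of the other exponentials. With Lemma B.1 this gives
$$|a_j|\le\sqrt{2t_j}\,\ell^4e^{\lambda(\ell-bt_j)}\|p\|_2 .$$
Take $\delta<1-\lambda$ in (16), and note that $\ell-bt_j\ge(1-2/\pi)\ell$. There are $O(\ell^2)$ indices with $t_j\ge e^{-2\ell}$, and each has $|a_j\hat\rho(t_j)|\le e^{-c\ell}\|p\|_2$. The remaining indices contribute at most
$$C\ell^4e^\ell\|p\|_2\sum_{t_j<e^{-2\ell}} t_j^{3/2}\le C\ell^5e^{-2\ell}\|p\|_2.\qquad∎$$

The next lemma shows that only the factor $x^\theta$ matters. Write $\log f_s=\theta\log x+\psi_s+\mathrm{const}$, with $\psi_s(0+)=0$.

**Lemma B.3.** *For each $\tau>0$, uniformly in $Q\in\mathcal Q_n$ and in $s$ from a compact subset of $(0,\infty)$,*
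$$\int\psi_s\,d\rho\le\tau D+o(\ell^{-2}).$$
*For laws with $Q\le C\mathcal E$, the same bound holds for the absolute value of the integral.*

*Proof.* We first bound $\hat\rho(z)$ for $\operatorname{Re}z>0$. By (16), $|\hat\rho|\le e^{-c\ell}$ on $(0,t_0]$. Also $0\le U(z)\le U(|z|)\le\ell$. So $\log|\hat\rho/2|+cU$ is subharmonic and bounded above in the half-plane slit along $(0,t_0]$. Its upper limit is at most zero at every boundary point other than $0$ and $\infty$. The maximum principle gives $|\hat\rho|\le2e^{-cU}$.

Now $G(z,s)\ge2s\operatorname{Re}z/|z+s|^2$, and $\nu$ has density at least $c\ell/s$ on $(0,t_0/2)$. Hence
$$|\hat\rho(z)|\le2\exp\Big(-\frac{c\,\ell^2\operatorname{Re}z}{|z|(|z|+\ell)}\Big).\tag{17}$$
With $q=dQ/d\mathcal E$, we have $|q-1|\le(\sqrt q-1)^2+2|\sqrt q-1|$ and $\int(\sqrt q-1)^2d\mathcal E\le D$. This gives a second bound,
$$|\hat\rho(z)|\le D+\sqrt{2D/\operatorname{Re}z}.\tag{18}$$

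Take a non-negative $\chi\in C_c^\infty(1/2,2)$ with $\sum_{y\in2^{\mathbb Z}}\chi(x/y)=1$, and put $g_y(x)=\psi_s(x)\chi(x/y)$. By (3), the function $v\mapsto e^vg_y(yv)$ has $C^3$ norm at most $C(y^\eta+y^d)$. Fourier inversion gives
$$\int g_y\,d\rho=\int_{\mathbb R}h_y(\xi)\,\hat\rho\Big(\frac{1+i\xi}y\Big)d\xi,\qquad|h_y(\xi)|\le\frac{C(y^\eta+y^d)}{|1+i\xi|^3}.$$
Choose $\delta>0$ with $(1+2\eta)(1-\delta)>1$. Use (17) where $|1+i\xi|^2\le\ell^{2-2\delta}\min(y,1)$, and (18) elsewhere. Then
$$\Big|\int g_y\,d\rho\Big|\le C(y^\eta+y^d)\Big(e^{-c\ell^\delta}+\frac{D+\sqrt{Dy}}{1+\ell^{2-2\delta}\min(y,1)}\Big).$$
Sum over dyadic $y\le T=\log^2\ell$. The coefficient of $D$ is $o(1)$. The coefficient of $\sqrt D$ is
$$O\big(\ell^{-(1+2\eta)(1-\delta)}+T^{d+1}\ell^{-2+2\delta}\big)=o(1/\ell).$$
So the sum is $o(D+\ell^{-2})$.

The remainder $g=\sum_{y>T}g_y$ vanishes on $(0,T/2)$. Beyond that point, $|g|\le Cx^d$ and $g\le C\log x$, because $f$ is bounded there. By (6),
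$$\int g\,d\rho-\frac\tau2D\le C\int_{T/2}^\infty x^Ce^{-x}dx=o(\ell^{-2}).$$
If $Q\le C\mathcal E$, then $|\int g\,d\rho|=o(\ell^{-2})$ directly. ∎

### Proof of Theorem 2.2

*Upper bound.* Fix $\lambda<1$ and a small $\tau>0$ with $\theta'=\theta/(1-2\tau)>-1$. By Lemmas A.1 and B.3,
$$\frac{\Delta_n}n\le\sup_{Q\in\mathcal Q_n}\Big\{\theta'\int\log x\,d\rho-D\Big\}_++o(\ell^{-2}).\tag{19}$$
Frullani's integral gives
$$\int\log x\,d\rho=-\int_0^\infty\hat\rho(t)\frac{dt}t.\tag{20}$$
Let $v_n=\int_{\ell^{-10}}^\infty e_\sigma\,d\sigma/\sigma$, so that $\|v_n\|_2\le C\ell^5$. By (16) and (20),
$$\int\log x\,d\rho=-\int v_n(\kappa x)\rho(dx)+O(\ell^{-8}).$$
Let $p$ be a minimizer in (4) for $\theta'$, and put $p_n=\Pi_np$ and $r_n=\Pi_n^\perp v_n$. Apply Lemma B.2 to $p_n$ and $\Pi_nv_n$, and then use (6):
$$\begin{aligned}
\theta'\int\log x\,d\rho-D&=\int(p_n-\theta'r_n)(\kappa x)\rho(dx)-D+o(\ell^{-2})\\
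&\le\frac1\kappa\int_0^\infty\Phi(p_n-\theta'r_n)\,dx+o(\ell^{-2}).
\end{aligned}\tag{21}$$

By (13), $p_n-p$ is uniformly bounded and tends to zero in $L^2$. We claim the same for $r_n-r$. By (8) and (14),
$$\|\Pi_n^\perp e_\sigma\|_2\le\min(\sigma,1)/\sqrt{2\sigma}\qquad(\sigma\ge\ell^{-10}).$$
So (9) and dominated convergence give $r_n\to r$ in $L^2$.

Next put $v=\int_1^\infty e_\sigma\,d\sigma/\sigma$. Then $r-v$ is bounded, and
$$r_n-v=-\Pi_nv+\int_{\ell^{-10}}^1\Pi_n^\perp e_\sigma\frac{d\sigma}\sigma .$$
The function $\Pi_n^\perp e_\sigma$ lies in the space obtained from $\mathcal K_n$ by adding the zero $\sigma$. For $\sigma\le1$, (8) bounds its supremum by $\sqrt3$ times its $L^2$ norm. Thus $r_n-v$ is uniformly bounded, which proves the claim.

By (10), the last integral in (21) tends to $\gamma(\theta')$. With (19) this gives $\limsup\kappa_0\Delta_n/n\le\gamma(\theta')/\lambda$. Let $\tau\to0$ and $\lambda\uparrow1$.

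*Lower bound.* For $\theta=0$ apply Lemma A.2 with $u_n=0$. Otherwise fix $\lambda>1$ and $\tau\in(0,1)$, and take $y>0$ so small that $\omega=\int_0^y|u_*|\le\tau/4$. Put
$$w=(1-\tau)u_*1_{(y,\infty)},\qquad w_n=\Pi_n^\perp w,\qquad u_n(x)=w_n(\kappa x),\qquad\rho=u_n\mathcal E .$$

We check the assumptions of Lemma A.2. The function $w$ is bounded and belongs to $L^2$. By (11), $\|\Pi w\|_2\le\omega$. So (13) gives $\|\Pi_nw\|_\infty\le\|\Pi_nw\|_2\le2\omega$ for large $n$. Thus $\tau/2\le1+u_n\le C$ and $\int u_n^2d\mathcal E=O(1/\kappa)$. The double zero of $\Theta_n$ at $1/\kappa$ makes $u_n$ orthogonal to $1$ and $x$ in $L^2(\mathcal E)$.

It remains to bound $N(\rho)$. We have
$$\hat\rho(t)=\kappa^{-1}\langle w,\Pi_n^\perp e_{(1+t)/\kappa}\rangle .\tag{22}$$
By (8) and Lemma B.1, $|\hat\rho(t)|\le C\ell^5e^{-\lambda U(1+t)}$. Each derivative of $\hat\rho$ is bounded uniformly in $n$ and $t\ge0$. Hence (15), applied on $[t,t+1]$, gives
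$$|\hat\rho(t)|+|\hat\rho'(t)|\le C\ell^5e^{-\frac{1+\lambda}2U(t+2)} .$$
By (12) and the bound $U\ge c\ell$, the left side times $e^{-bt}$ is at most $e^{-\ell-c\ell}$ for $t\le4\ell/b$. For larger $t$ it is at most $Ce^{-2\ell-bt/2}$. So $N(\rho)=o(\varepsilon_n)$ for all four norms, and Lemma A.2 applies.

We now evaluate its bound. Convexity of $\Psi$ gives
$$\kappa\int\Psi(u_n)d\mathcal E\le\int\Psi(w_n)dx\le\int\Psi(u_*)dx+\tau\int\Psi\Big(-\frac{\Pi_nw}\tau\Big)dx\le\int\Psi(u_*)dx+\frac{4\omega^2}\tau .$$
In particular $D=O(\ell^{-2})$, and Lemma B.3 gives $\kappa\int\psi\,d\rho\to0$. By (20) and (22),
$$\kappa\int\log x\,d\rho=-\int_0^\infty\langle w,\Pi_n^\perp e_{\sigma+1/\kappa}\rangle\frac{d\sigma}\sigma .$$
The range $\sigma<\ell^{-10}$ contributes $O(\ell^{-6})$ by (16). On the remaining range, (14) gives $|\Theta_n(\sigma+1/\kappa)|\le\min(2\sigma,1)$. By (8), (9) and dominated convergence, the expression tends to $-\langle w,r\rangle$. Therefore
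$$\lambda\liminf\frac{\kappa_0\Delta_n}n\ge-\theta(1-\tau)\int_y^\infty ru_*\,dx-\int\Psi(u_*)\,dx-\frac{4\omega^2}\tau .$$
Let $y\to0$, then $\tau\to0$, then $\lambda\downarrow1$. By (11), the right side tends to $\gamma(\theta)$. ∎

## Appendix C – Proofs for the other tests

*Proof of Theorem 3.1.* For the upper bounds, fix $\tau\in(0,1)$ with $\theta/\tau>-1$. For small $y$ put $T=\log(1/y)$ and $g=\log f_s$, with $s\in J$. Let $g_1(x)=g(\max(x,y))\chi(x)$, where $\chi$ equals 1 up to $T$, vanishes after $T+1$, and is linear in between.

The difference $g-g_1$ equals $\theta\log(x/y)+O(1)$ on $(0,y)$ and vanishes on $[y,T]$. Beyond $T$ it is bounded above and is $O(x^d)$. By (6) and integration by parts,
$$\int g\,d\rho-\tau D\le CyT^d+\int|g_1'R|\,dx .$$
By (3),
$$\int|g_1'|\le CT^d,\qquad\int (g_1')^2(1-e^{-x})\le CT^{2d},\qquad\int (g_1')^2e^x\le CT^{2d}/y.$$
So $\int|g_1'R|$ is at most $C\varepsilon_nT^d$ for $N_{KS}$ and $N_{AD}$, and at most $C\varepsilon_nT^dy^{-1/2}$ for $N_\omega$. Take $y=\varepsilon_n$ and $y=\varepsilon_n^{2/3}$, respectively, and apply Lemma A.1.

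For the lower bounds, choose $R_0\in C_c^\infty(1/2,1)$ with $\int R_0=0$ and $-\theta\int R_0(x)dx/x=1$. For $y\le1$,
$$-\int R_0(x/y)(\log f)'(x)\,dx=1+O(y^\eta).$$
We apply Lemma A.2 to $u_n=e^xR'$, with $R$ as below and a small fixed $\delta>0$.

For $N_\omega$ take $R=\delta yR_0(x/y)$ with $y=\varepsilon_n^{2/3}$. Then $|u_n|\le C\delta$ and $N\le C\delta\varepsilon_n$. The integral in Lemma A.2 is at least $y(\delta-C\delta^2+o(1))$.

For the other two norms take $R=\delta h\sum_{0\le j<M}R_0(2^jx)$ with $M=\lfloor\frac12\log(1/\varepsilon_n)\rfloor$. Here $h=\varepsilon_n$ for $N_{KS}$ and $h=\varepsilon_n/\sqrt M$ for $N_{AD}$. The summands have disjoint supports, so $N\le C\delta\varepsilon_n$ and $|u_n|\le C\varepsilon_n^{1/2}$. The integral in Lemma A.2 is at least $\delta h(M-C)-C\varepsilon_n^{3/2}$. Multiplying by $n$ gives the stated bounds. ∎

*Proof of Theorem 3.2.* Let $\xi$ be a positive integer multiple of $2\pi/\log2$. For real $\varphi$ and small $|\delta|$, the formula
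$$1-Q_\delta(x)=\exp\big\{-x\big(1+\delta\cos(\xi\log x+\varphi)\big)\big\}$$
defines a law with $(1-Q_\delta(x/2))^2=1-Q_\delta(x)$.

Draw the sample from $Q_\delta$. Its empirical distribution function $G_n$ differs from the V-empirical distribution function of $2\min(X_1,X_2)$ by at most $3\sup|G_n-Q_\delta|$. The same quantity bounds $\sup|V_n|$. By Kolmogorov's theorem, both tests accept with probability bounded away from zero. A change of measure and the law of large numbers give
$$\liminf n^{-1}\log\beta_n\ge-D(Q_\delta|F).$$

It remains to make $D(Q_\delta|F)<K$. Since $D(Q_\delta|\mathcal E)=O(\delta^2)$, integration by parts gives
$$D(Q_\delta|F)=K+\delta\operatorname{Re}(e^{i\varphi}I)+O(\delta^2),\qquad I=\int_0^\infty x^{1+i\xi}\big((\log f)'+1\big)e^{-x}dx .$$
So it suffices to find $\xi$ with $I\ne0$.

For the gamma law the normalization $k(1)=K$ gives $f\propto x^\theta e^{-(1+\theta)x}$, and $I=-i\xi\theta\,\Gamma(1+i\xi)\ne0$. For the Weibull law it gives $f\propto x^\theta\exp(-x^{1+\theta}/\Gamma(2+\theta))$, and
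$$I=(1+\theta+i\xi)\Big(\Gamma(1+i\xi)-\frac{\Gamma(1+\theta+i\xi)}{\Gamma(1+\theta)}\Big).$$
This is non-zero for large $\xi$, because $|\Gamma(1+\theta+i\xi)/\Gamma(1+i\xi)|\sim\xi^\theta$. ∎

*Proof of Theorem 4.1.* Let $Q\in\mathcal Q_n$ have bounded support, and put $R_2(x)=\int_0^xR$. Since $Q$ has mean 1, $R_2$ decays exponentially. From $Q(x)\le e\,\hat Q(1/x)$ and $N(\rho)<\infty$ we get $R=O(x^{1/4})$ and $R_2=O(x^{5/4})$ at zero. Also $\hat\rho(t)=t^2\hat R_2(t)$, so $|\hat R_2(t)|\le\varepsilon_n(1+t)^{-9/4}$ for $t\ge0$.

These bounds and (5) justify two integrations by parts and Fubini's theorem:
$$\int\log f_s\,d\rho=\int(\log f_s)''R_2\,dx=\int s^2\hat R_2(st)\,m(dt)\le\varepsilon_nA(s).$$
Since $A$ and $k$ are continuous, Lemma A.1 gives
$$\Delta_n\le\sup_{s\in J}\big\{c_n\sqrt nA(s)-n(k(s)-K)\big\}_++O(\log n)\le(A_F+o(1))c_n\sqrt n .$$

For the converse, rescale so that $k(1)=K$ and $A(1)=A_F$. Take $g\in C_c^\infty(0,\infty)$ with $\sup_t(1+t)^{9/4}|\hat g(t)|<1$. Lemma A.2 with $u_n=\varepsilon_ne^xg''$ gives
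$$\Delta_n\ge c_n\sqrt n\int\hat g\,dm-o(\sqrt n).$$
The functions $(1+t)^{9/4}\hat g(t)$, with $g\in C_c^\infty(0,\infty)$, are dense in $C_0[0,\infty)$. Indeed, if a finite signed measure $\mu$ annihilates them, then $(1+t)^{9/4}\mu(dt)$ has zero Laplace transform, so $\mu=0$. Hence the supremum of $\int\hat g\,dm$ over the admissible $g$ equals $A(1)=A_F$. ∎
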